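\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sh}{\text{SS}}
\newcommand{\TC}{\text{TC}}
\newcommand{\mE}{\textbf{E}\xspace}
\newcommand{\mET}{\textbf{ET}\xspace}
\newcommand{\mNP}{\textbf{NP}\xspace}
\newcommand{\mT}{\textbf{T}\xspace}
\newcommand{\mTz}{\ensuremath{\mathbf{T}^0}\xspace}
\newcommand{\mTs}{\ensuremath{\mathbf{T}^*}\xspace}
\newcommand{\mSD}{\textbf{SD}\xspace}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\title{Transfer and Duality in Weighted Voting Games\\ with a Fixed Quota}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $n\geq3$ players and a relative quota $q\in(0,1)$. We prove that efficiency, equal treatment, null player, and transfer characterize the Shapley-Shubik index on the weighted voting games with quota $q$ and nonnegative real weights. Transfer is imposed only when all four games involved belong to this class. Once the dual games are added, self-duality and veto-free transfer can replace transfer. If no coalition is allowed to meet the quota exactly, then for $n\geq4$ the characterization fails precisely at the quotas $1/3$, $1/2$, and $2/3$. For every quota, with or without ties, we find all solutions of the transfer axiom.
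\end{abstract}

\section{Introduction}\label{SEC_INTRO}
The power index of Shapley and Shubik (1954) is the probability that a player turns a losing coalition into a winning one when the players arrive in random order. Its standard applications are to parliaments, councils, and shareholder meetings. In such a body, a constitution or charter fixes the share of the votes needed for approval, such as one half or two thirds. Elections and trades change only the weights.

The standard justification of the index uses a much larger domain. Dubey (1975) characterized it by efficiency, symmetry, the null player property, and \textit{transfer}, which relates two voting games to their join and meet. Laruelle and Valenciano (2001), Malawski (2002), Einy and Haimanko (2011), and Haimanko (2025) weakened or replaced some of these axioms, working with all voting games or all superadditive ones. Abe (2026) asked how much of transfer is needed. He showed that a self-dual index on all voting games need only satisfy it on games without veto players. His argument uses a sublattice that contains the unanimity games of all coalitions with two or more members.

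We ask whether the axioms suffice when they refer only to games that can arise under one given quota. Uniqueness on a large domain does not imply uniqueness on a small one, and here both tools of the usual proof are missing. First, weighted games are not closed under joins, an obstacle that led Armijos-Toro et al.\ (2024) to introduce a different merging operation to characterize other indices. Second, few unanimity games are available. Under a two-thirds rule, no weights produce the unanimity game of three or more players. To our knowledge, the question has not been answered before.

Our main result is that the answer is positive for every quota. On the weighted games with a fixed quota, transfer forces an index to be linear, and the other three axioms then force it to be the Shapley-Shubik index. We also obtain the fixed-quota counterpart of Abe's theorem.

The answer changes when no coalition can meet the quota exactly. With four or more players, the axioms then characterize the index at every quota \textit{except simple majority, two thirds, and one third}. At one half, transfer has no content. At one third and two thirds, it admits quadratic solutions, including a natural rival index. Thus, for a fixed number $n\geq4$ of parties in a sufficiently large house with a two-thirds rule, the axioms single out the Shapley-Shubik index if and only if the number of seats is divisible by three.

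The proofs treat weighted games as cells of a hyperplane arrangement, a familiar viewpoint in threshold logic (see, e.g., Anthony, 2026). The study of functions on chambers through their jumps across hyperplanes goes back to Varchenko and Gelfand (1987), and related four-term identities are known as Steinmann relations (Liu et al., 2019). Our work lies in finding which identities transfer supplies at each quota, and in reaching the games that exist only because of ties.

Section \ref{SEC_PREL} defines the domains. Section \ref{SEC_AX} states the axioms and results, and Section \ref{SEC_CONC} concludes. The proofs are in Section \ref{SEC_PROOF}.

\section{Preliminaries}\label{SEC_PREL}
The player set is $N=\{1,\dots,n\}$ with $n\geq3$. A \textit{voting game} is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ \textit{wins} if $v(S)=1$ and \textit{loses} otherwise. It is \textit{nontrivial} if $S\neq\emptyset,N$. Two players are \textit{symmetric} if exchanging them leaves $v$ unchanged. A player is \textit{null} if joining a coalition never changes its value, and is a \textit{veto player} if every winning coalition contains that player. In the \textit{unanimity game} $u_T$, the winning coalitions are the supersets of $T$. The games $u_{\{i\}}$ are the \textit{dictator games}.

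We write $v\vee w$ and $v\wedge w$ for the pointwise maximum and minimum. The \textit{dual} of $v$ is $d_v(S)=1-v(N\setminus S)$, and $d(D)=\{d_v\mid v\in D\}$. Duality exchanges $\vee$ and $\wedge$, preserves null players and symmetric pairs, and fixes the dictator games.

Fix a \textit{quota} $q\in(0,1)$. Let $K=\R^n_+\setminus\{0\}$ be the set of weight vectors, and write $x(S)=\sum_{i\in S}x_i$. The \textit{surplus} of $S$ is the linear form
\[
\ell_S(x)=x(S)-q\,x(N).
\]
For $x\in K$, the \textit{weighted game} $v_x$ is the game in which $S$ wins if and only if $\ell_S(x)\geq0$. A coalition is \textit{tied} at $x$ if its surplus is zero, and $Z(x)$ denotes the set of tied coalitions. We study the domains
\begin{align*}
\W_q&=\{v_x\mid x\in K\} &&\text{(all games with quota $q$)},\\
\W_q^\circ&=\{v_x\mid x\in K,\ Z(x)=\emptyset\} &&\text{(tie-free games)},\\
\W_q^H&=\{v_x\mid x\in K\cap\Z^n,\ x(N)=H\} &&\text{(games of a house with $H$ seats)}.
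\end{align*}
Requiring strictly more than the quota gives the domain $\W_q^>=d(\W_{1-q})$. Note also that $d(\W_q^\circ)=\W_{1-q}^\circ$.

A \textit{power index} on a domain $D$ is a function $\phi:D\to\R^n$. It depends on the game, not on the weights that represent it. A real or vector valued function $f$ on $D$ is \textit{linear} if $f(v)=\sum_{S\neq\emptyset}c_Sv(S)$ for some fixed coefficients $c_S$. Constant functions are linear because $v(N)=1$. The \textit{Shapley-Shubik index} is the linear index
\begin{equation}\label{EQ_SS}
\Sh_i(v)=\sum_{S\ni i}\frac{v(S)}{|S|\binom{n}{|S|}}-\sum_{S\not\ni i}\frac{v(S)}{(n-|S|)\binom{n}{|S|}}.
\end{equation}

\section{Axioms and Results}\label{SEC_AX}
\subsection{Axioms}
Each axiom refers only to games in the domain $D$ of $\phi$.
\begin{itemize}
\item[] \textbf{Efficiency (\mE).} $\sum_{i\in N}\phi_i(v)=1$ for all $v\in D$.
\item[] \textbf{Equal Treatment (\mET).} $\phi_i(v)=\phi_j(v)$ whenever $i$ and $j$ are symmetric in $v\in D$.
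\item[] \textbf{Null Player (\mNP).} $\phi_i(v)=0$ whenever $i$ is null in $v\in D$.
\item[] \textbf{Transfer (\mT).} $\phi(v\vee w)+\phi(v\wedge w)=\phi(v)+\phi(w)$ whenever $v,w,v\vee w,v\wedge w\in D$.
\end{itemize}
We also apply \mT to real valued functions.\footnote{Dubey et al.\ (2005) formulate transfer as the requirement that adding the same winning coalitions always has the same effect. This implies \mT on any domain, so our uniqueness results hold for their version too. The converse can fail. On $\W^\circ_{2/3}$, their version implies linearity by Lemma B1, whereas \mT does not.} The next two axioms are weaker than \mT. The second is due to Abe (2026).
\begin{itemize}
\item[] \textbf{Dictator-Free Transfer (\mTz).} \mT holds when none of the four games is a dictator game.
\item[] \textbf{Veto-Free Transfer (\mTs).} \mT holds when none of the four games has a veto player.
\end{itemize}
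The last axiom applies to domains with $d(D)=D$.
\begin{itemize}
\item[] \textbf{Self-Duality (\mSD).} $\phi(d_v)=\phi(v)$ for all $v\in D$.
\end{itemize}
It is well known that $\Sh$ satisfies all of these axioms. A list of axioms \textit{characterizes $\Sh$ on $D$} if no other index on $D$ satisfies it.

\subsection{Axiomatization}
On the lattice of all voting games, inclusion-exclusion shows that transfer is equivalent to linearity (Dubey, 1975; Einy, 1987). The equivalence survives at every fixed quota.

\begin{proposition}\label{P_LIN}
Let $q\in(0,1)$ and $f:\W_q\to\R$. Then \mT, \mTz, and linearity of $f$ are equivalent. The coefficients of a linear $f$ are unique.
\end{proposition}

In particular, an index that satisfies transfer at one quota extends to an index that satisfies it on all voting games. The extension is not assumed to inherit the other axioms, but the fixed-quota domain is rich enough for them to determine its coefficients. This gives our main result.

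\begin{proposition}\label{P_MAIN}
For every $q\in(0,1)$, the axioms \mE, \mET, \mNP, and \mT characterize $\Sh$ on $\W_q$ and on $\W_q^>$. The same holds with \mTz in place of \mT.
\end{proposition}

The characterization therefore holds on any union of these domains, including the class of all weighted games.\footnote{That last case has a short direct proof. If $i$ is neither null nor a veto player, put $v'(S)=v(S\setminus\{i\})$. The weighted games $v\wedge u_{\{i\}}$ and $v'$ have join $v$ and weighted meet $v'\wedge u_{\{i\}}$, and repeating this step leads to unanimity games. The step changes the quota, so it is unavailable on $\W_q$.} The characterization of the non-normalized Banzhaf index $\beta$ by Dubey and Shapley (1979) also carries over to $\W_q$. Indeed, if $\phi$ satisfies \mET, \mNP, \mT, and $\sum_i\phi_i=\sum_i\beta_i$, then Proposition \ref{P_MAIN} applied to $\phi-\beta+\Sh$ gives $\phi=\beta$.

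The smallest domain that contains $\W_q$ and is closed under duality is $\W_q\cup d(\W_q)$. Abe's axioms suffice there.

\begin{proposition}\label{P_SD}
For every $q\in(0,1)$, the axioms \mE, \mET, \mNP, \mSD, and \mTs characterize $\Sh$ on $\W_q\cup d(\W_q)$.
\end{proposition}

The axioms in Propositions \ref{P_MAIN} and \ref{P_SD} are independent. Let $\tilde v$ have minimal winning coalitions $\{1,2\}$ and $\{1,3\}$, so that $\Sh_1(\tilde v)=2/3$. Consider weights $(1-2a,a,a,0,\dots,0)$. They give $d_{\tilde v}$ if $q\leq1/2$ and $a=q/2$. They give $\tilde v$ if $q>1/2$ and $a$ is slightly above $(1-q)/2$. Each index below violates only the axiom named. All but the fourth are taken or adapted from Abe (2026).
\begin{itemize}
\item \mE: the index $\frac12\Sh$.
\item \mET: the average of the marginal contribution vectors for the order $1,\dots,n$ and its reverse. Even with equal weights, at most two players receive positive power.
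\item \mNP: the constant index $(1/n,\dots,1/n)$.
\item Transfer: equal division among the non-null players. It differs from $\Sh$ at $\tilde v$ and $d_{\tilde v}$.
\item \mSD, in Proposition \ref{P_SD}: the index that agrees with $\Sh$ except that it assigns $(\frac13,\frac13,\frac13,0,\dots,0)$ to $\tilde v$.
\end{itemize}

\subsection{The Role of Ties}
Many voting bodies cannot produce ties, for example a house with an odd number of seats under simple majority. We call $1/3$, $1/2$, and $2/3$ the \textit{exceptional} quotas. The next result describes all solutions of the transfer axiom on tie-free games.

\begin{proposition}\label{P_SOL}
A function $f:\W_q^\circ\to\R$ satisfies \mT if and only if it has the following form.
\begin{itemize}
\item[(i)] If $q$ is not exceptional, $f$ is linear.
\item[(ii)] If $q=1/3$, $f$ is a linear function plus a linear combination of products $v(S)v(T)$ with $S\cap T=\emptyset$. If $q=2/3$, the same holds with $S\cup T=N$ in place of $S\cap T=\emptyset$.
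\item[(iii)] If $q=1/2$, $f$ is arbitrary.
\end{itemize}
\end{proposition}

The quadratic terms have a voting interpretation. Let the players arrive in uniformly random order, and let each join one of two camps by tossing a fair coin. For $v\in\W_{1/3}^\circ$, define the \textit{two-camp index} $\TC_i(v)$ as the probability that $i$ is the first player to make a camp win.\footnote{This modifies the roll-call model of Felsenthal and Machover (1996). In that model the pivot is the first player to make the ``yes'' camp win or the ``no'' camp block, and the resulting index is $\Sh$.} This index is nonnegative and anonymous, and it satisfies \mE, \mET, \mNP, and \mT. Yet for the weights $(2,1,1)$ it equals $(\frac56,\frac1{12},\frac1{12})$, whereas $\Sh$ equals $(\frac23,\frac16,\frac16)$. Under the two-thirds rule, the index $v\mapsto\TC(d_v)$ plays the same role.

\begin{proposition}\label{P_FREE}
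For $n\geq4$, the axioms \mE, \mET, \mNP, and \mT characterize $\Sh$ on $\W_q^\circ$ if and only if $q\notin\{1/3,1/2,2/3\}$. For $n=3$, they do so if and only if $q\notin\{1/3,2/3\}$.
\end{proposition}

Duality removes two of the three exceptions. The axioms fail separately on $\W_{2/3}^\circ$ and on its dual class, but the transfer equations linking the two classes restore uniqueness. The axiom \mSD is not needed for this.

\begin{proposition}\label{P_DUAL}
For $n\geq4$, the axioms \mE, \mET, \mNP, and \mT characterize $\Sh$ on $\W_q^\circ\cup d(\W_q^\circ)$ if and only if $q\neq1/2$.
\end{proposition}

Finally, we fix the number of seats as well as the quota.

\begin{proposition}\label{P_HOUSE}
For every $n\geq4$ and $q\in(0,1)$ there is $H_0$ with the following property. For $H\geq H_0$, the axioms \mE, \mET, \mNP, and \mT fail to characterize $\Sh$ on $\W_q^H$ if and only if $q$ is exceptional and $qH\notin\Z$.
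\end{proposition}

By duality, the same criterion applies when strictly more than $qH$ seats are required. Some lower bound on $H$ is necessary. For $q=3/5$ and $H=5$, all games are self-dual, and the counterexample given in the proof of Proposition \ref{P_FREE} for $q=1/2$ applies.

\section{Conclusion}\label{SEC_CONC}
Dubey's axioms justify the Shapley-Shubik index without any comparison between different quotas, and without any game that is not weighted. With four or more players, this justification depends on the possibility of ties at exactly three quotas, among them simple majority and two thirds. Our result for integer seats concerns houses that are large for the given quota and number of parties. We have not estimated $H_0$ or classified the smaller houses.

\section{Proofs}\label{SEC_PROOF}
Let $e_i$ be the $i$th unit vector. A vector is \textit{positive} if all its coordinates are positive. The \textit{rank} $r(x)$ of $x\in K$ is the dimension of the span of $\{\ell_S\mid S\in Z(x)\}$. Tied coalitions are nontrivial. If $y\in K$ is sufficiently near $x$, every nonzero surplus keeps its sign, so
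\begin{equation}\label{EQ_NEAR}
Z(y)\subseteq Z(x),\qquad r(y)\leq r(x),\qquad v_y\leq v_x.
\end{equation}
If $S$ wins in $v$, then $v-S$ denotes the function obtained from $v$ by making $S$ alone lose.

\head{Lemma A1}
(i) For distinct nontrivial $S$ and $T$, the forms $\ell_S$ and $\ell_T$ are proportional if and only if $q=1/2$ and $T=N\setminus S$. In that case $\ell_T=-\ell_S$.

(ii) Suppose that $S,T,U\in Z(x)$ have linearly dependent, pairwise nonproportional forms. Then either $q=1/3$ and $S,T,U$ partition $N$, or $q=2/3$ and their complements partition $N$. In both cases $\ell_S+\ell_T+\ell_U=0$.
\begin{proof}
(i) The coefficients of $\ell_S$ are $1-q$ on $S$ and $-q$ elsewhere. Let $\ell_T=\lambda\ell_S$. If $\lambda>0$, comparing signs gives $T=S$. If $\lambda<0$, it gives $T=N\setminus S$. Then $-q=\lambda(1-q)$ and $1-q=-\lambda q$, so $q=1/2$ and $\lambda=-1$. The converse is clear.

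(ii) Write $a\ell_S+b\ell_T+c\ell_U=0$ with $abc\neq0$. Let $\pi_k\in\{0,1\}^3$ record the membership of player $k$ in $S,T,U$, and let $\mathbf q=(q,q,q)$. All $\pi_k$ lie in the plane $\Pi$ through $\mathbf q$ with normal $(a,b,c)$. The vectors $\pi_k-\mathbf q$ are the columns of the coefficient matrix of the three forms, so they span a space of dimension two. They also satisfy $\sum_kx_k(\pi_k-\mathbf q)=0$. Hence at least three of the $\pi_k$ are distinct.

Take three distinct ones. No two differ in exactly one coordinate, since $abc\neq0$. No two differ in all three coordinates, since the third would then differ from one of them in exactly one. So they are at pairwise Hamming distance two, and are the three neighbors of a vertex $z$ of the cube. Therefore
\[
\Pi=\Big\{t\in\R^3\ \Big|\ \sum_{m:z_m=0}t_m+\sum_{m:z_m=1}(1-t_m)=1\Big\}.
\]
If $z$ has $0,1,2,3$ coordinates equal to one, then $\mathbf q\in\Pi$ gives $q=1/3,\,0,\,1,\,2/3$, respectively. Only the first and last cases are possible. In the first, each player belongs to exactly one of $S,T,U$. In the last, each belongs to exactly two.
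\end{proof}

Two blocks of a three-block partition determine the third. By Lemma A1, every $x$ of rank one or two thus has one of the following \textit{types}.
\begin{itemize}
\item[(a)] $q\neq1/2$, and $Z(x)$ consists of one or two coalitions with independent forms.
\item[(b)] $q=1/2$, and $Z(x)$ consists of one or two complementary pairs.
\item[(c)] $q\in\{1/3,2/3\}$, $r(x)=2$, and $Z(x)=\{S,T,U\}$ as in Lemma A1(ii).
\end{itemize}

\head{Lemma A2}
(i) If $x$ is positive, $r(x)\leq2$, and $S\in Z(x)$, then $v_x-S=v_y$ for some $y$ arbitrarily near $x$.

(ii) If $x$ has type (a), then $v_y\in\W_q^\circ$ for all $y\in K$ near $x$, including $y=x$.

(iii) For $q\leq1/2$, a game in $\W_q$ is a dictator game if and only if it has a veto player. For $q>1/2$, it is one if and only if some singleton wins.
\begin{proof}
(i) Choose a direction $h$ with $\ell_S(h)=-1$. If $r(x)=2$, also require $\ell_T(h)=0$ for one $T\in Z(x)$ whose form is independent of $\ell_S$. In each type, $\ell_R(h)\in\{0,1\}$ for all $R\in Z(x)\setminus\{S\}$. Take $y=x+\varepsilon h$ with $\varepsilon>0$ small.

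(ii) Nearby vectors have type (a) or rank zero, so it suffices to treat $y=x$. If $x$ is positive, independence lets us perturb it so that all tied surpluses become positive. If $x_i=0$, then $Z(x)=\{S,S\cup\{i\}\}$ for some nonempty $S$, and raising the weight of a member of $S$ has the same effect.

(iii) If $q\leq1/2$, a veto player $i$ has $x_i>(1-q)x(N)\geq qx(N)$, so $\{i\}$ wins. If $q>1/2$ and $\{i\}$ wins, then $N\setminus\{i\}$ loses. The converses are clear.
\end{proof}

A partially defined function is \textit{constant near} a point if it takes a single value, where defined, on some neighborhood of that point.

\head{Lemma A3}
Let $V$ be the common kernel of $k\geq0$ independent surplus forms, and let $Y$ be a convex, relatively open set of positive vectors in $V$. Let $g$ be defined on the points of $Y$ of rank $k$. If $g$ is constant near every point of $Y$ of rank at most $k+1$, then $g$ is constant.
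\begin{proof}
The points of $Y$ of rank at least $k+m$ are those lying in a certain finite union of subspaces of codimension $m$ in $V$. Taking $m=1$, the points of rank $k$ are dense in $Y$. Taking $m=2$, the set $Y'$ of points of rank at most $k+1$ is connected, since any two of its points can be joined in $Y'$ by two segments through a generic third point. By hypothesis $g$ extends to a locally constant function on $Y'$, which must be constant.
\end{proof}

The \textit{wall} of a nontrivial coalition $S$ is the nonempty convex set $X_S$ of positive vectors with $\ell_S(x)=0$. In Lemmas B1 and B2, $f$ is a real function whose domain contains $v_x$ whenever $r(x)\leq1$. By Lemma A2(i), we can define the \textit{jump}
\[
J_S(x)=f(v_x)-f(v_x-S)\qquad\text{for }x\in X_S\text{ with }r(x)=1.
\]

\head{Lemma B1}
Suppose that each $J_S$ is constant near every point of $X_S$ of rank two. Then each $J_S$ is a constant $c_S$, and there is $c_N$ such that $f(v_x)=\sum_{S\neq\emptyset}c_Sv_x(S)$ for all $x\in K$ with $r(x)\leq1$.
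\begin{proof}
Near a point of rank one, all points of $X_S$ give the same game. Hence $J_S$ is constant by Lemma A3 with $k=1$. Put $g(x)=f(v_x)-\sum_{S\neq\emptyset,N}c_Sv_x(S)$. Near a positive $x$ of rank one, the only games are $v_x$ and the games $v_x-S$ with $S\in Z(x)$. By the definition of $c_S$, they all give $g$ the same value. By Lemma A3 with $k=0$, the function $g$ equals a constant $c_N$ on the positive vectors of rank zero, and hence on those of rank one.

Suppose now that $x_i=0$. Adding or removing $i$ preserves ties, so Lemma A1(i) excludes $r(x)=1$. If $r(x)=0$, a nearby positive vector gives the same game.
\end{proof}

\head{Lemma B2}
Let $p\in X_S$ have rank two. If $f$ satisfies \mTz and its domain contains $v_y$ for all $y$ near $p$, then $J_S$ is constant near $p$.
\begin{proof}
No vector near $p$ gives a dictator game. Otherwise $\ell_{\{i\}}(p)\geq0\geq\ell_{N\setminus\{i\}}(p)$ for some $i$. As $p$ is positive, only $\{i\}$ and $N\setminus\{i\}$ could then be tied. Both are tied only if $q=1/2$, so in any case $r(p)\leq1$, a contradiction.

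Let $y\in X_S$ be near $p$ and of rank one. Since $v_y\leq v_p$ and $v_y(S)=1$,
\[
v_y\vee(v_p-S)=v_p,\qquad v_y\wedge(v_p-S)=v_y-S.
\]
By Lemma A2(i), all four games come from vectors near $p$. Thus \mTz gives $J_S(y)=f(v_p)-f(v_p-S)$, which does not depend on $y$.
\end{proof}

The next lemma handles all higher ranks by changing the weights of only two players.

\head{Lemma B3}
Suppose that $r(x)\geq2$ and $v_x$ is not a dictator game. Then there are $y,y',y''\in K$ arbitrarily near $x$, each with fewer tied coalitions than $x$, such that
\[
v_y\vee v_{y'}=v_x,\qquad v_y\wedge v_{y'}=v_{y''},
\]
and none of these games is a dictator game.
\begin{proof}
Let $i$ be a player of largest weight. If $q\neq1/2$, take any $S\in Z(x)$ and choose $j$ so that $S$ contains exactly one of $i,j$. If $q=1/2$, then $Z(x)$ contains two complementary pairs, and hence coalitions $S,T\ni i$ with $T\not\subseteq S$. In this case choose $j\in T\setminus S$.

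Give each tied coalition $R$ the label $ab$, where $a,b\in\{0,1\}$ indicate whether $i\in R$ and $j\in R$. A small move from $x$ in direction $h$ changes the game as follows.
\[
\begin{array}{l|l|l}
h&\ell_R(h)&\text{labels of the tied coalitions that become losing}\\ \hline
e_j-e_i&b-a&10\\
e_j&b-q&00,\ 10\\
e_i&a-q&00,\ 01\\
e_i+e_j\quad(q\leq1/2)&a+b-2q&00\\
e_i+e_j\quad(q>1/2)&a+b-2q&00,\ 01,\ 10
\end{array}
\]
For small $\varepsilon>0$, put $y=x+\varepsilon(e_j-e_i)$ and
\[
(y',y'')=\begin{cases}
\big(x+\varepsilon(e_i+e_j),\ x+\varepsilon e_j\big)&\text{if }q\leq1/2,\\
\big(x+\varepsilon e_i,\ x+\varepsilon(e_i+e_j)\big)&\text{if }q>1/2.
\end{cases}
\]
These vectors lie in $K$ because $x_i>0$. The families of coalitions lost at $y$ and at $y'$ are disjoint, and their union is the family lost at $y''$. This proves the two identities. Each move unties $S$, except the move $e_i+e_j$ at $q=1/2$, which unties $T$. By (\ref{EQ_NEAR}), the number of ties falls.

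We use Lemma A2(iii) to exclude dictators. If $q>1/2$, no singleton wins in $v_x$, so none wins in the three games below it. If $q\leq1/2$, every $N\setminus\{k\}$ wins in $v_x$. We have $x_j<(1-q)x(N)$. For $q<1/2$ this follows from $x_j\leq x(N)/2$, and for $q=1/2$ from $x_j\leq x(T)-x_i$. Hence $N\setminus\{j\}$ still wins at $y''=x+\varepsilon e_j$. So does every other $N\setminus\{k\}$, because it contains $j$. Thus $v_{y''}$ has no veto player, and neither do the games $v_y$ and $v_{y'}$ above it.
\end{proof}

Call a domain \textit{regular} if it equals $\{v_x\mid x\in\Omega\}$, where $\Omega$ is relatively open in $K$ and contains all vectors of rank at most two. Clearly $\W_q$ is regular. If $q$ is not exceptional, $\W_q^\circ$ is also regular: take $\Omega=\{x\mid r(x)\leq2\}$ and use (\ref{EQ_NEAR}) and Lemma A2(ii). Every regular domain contains the dictator games, since $v_{e_i}=u_{\{i\}}$ and $r(e_i)=0$.

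\head{Lemma B4}
On a regular domain, every function $f$ satisfying \mTz is linear.
\begin{proof}
By Lemmas B1 and B2, there is a linear $L$ with $f(v_x)=L(v_x)$ whenever $r(x)\leq1$. This includes the dictator games. We prove the equality for all $x\in\Omega$ by induction on $|Z(x)|$. If $x$ is not yet covered, Lemma B3 applies, and its three vectors can be taken in $\Omega$. By \mTz and the induction hypothesis,
\[
f(v_x)=L(v_y)+L(v_{y'})-L(v_{y''})=L(v_x).\qedhere
\]
\end{proof}

\head{Proposition \ref{P_LIN}}
On $\W_q$, the properties \mT, \mTz, and linearity are equivalent, and the coefficients are unique.
\begin{proof}
Linearity implies \mT because $(v\vee w)+(v\wedge w)=v+w$. Clearly \mT implies \mTz, which implies linearity by Lemma B4. For nontrivial $S$, the coefficient $c_S$ must equal $J_S$. Any one value of $f$ then determines $c_N$.
\end{proof}

We now turn to the other axioms. The next proof shows that a coalition's becoming winning benefits its members equally and harms the outsiders equally. Laruelle and Valenciano (2001) and Malawski (2002) use conditions of this kind as axioms.

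\head{Lemma C1}
Let $D$ contain the dictator games and have the following properties.
\begin{itemize}
\item[(P1)] For every nontrivial $S$ and distinct $i,j$ that are both in $S$ or both outside $S$, there are games $v,\,v-S\in D$ in which $i$ and $j$ are symmetric.
\item[(P2)] For every $i$ and nonempty $S\subsetneq N\setminus\{i\}$, there are games $v,\,v-S-(S\cup\{i\})\in D$ in which $i$ is null.
\end{itemize}
Then $\Sh$ is the only linear index on $D$ satisfying \mE, \mET, and \mNP.
\begin{proof}
Write $\phi_k(v)=\sum_Sc_{S,k}v(S)$, and let $S$ be nontrivial with $s=|S|$. Since $n\geq3$, (P1) applies to at least one pair. Comparing $v$ with $v-S$, \mE gives $\sum_kc_{S,k}=0$, and \mET shows that $c_{S,k}$ is constant on $S$ and on $N\setminus S$. So there is a number $\alpha_S$ with
\[
c_{S,k}=\frac{\alpha_S}{s\binom ns}\quad(k\in S),\qquad
c_{S,k}=-\frac{\alpha_S}{(n-s)\binom ns}\quad(k\notin S).
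\]
For $i$ and $S$ as in (P2), \mNP gives $c_{S,i}+c_{S\cup\{i\},i}=0$. Since $(n-s)\binom ns=(s+1)\binom n{s+1}$, this means $\alpha_S=\alpha_{S\cup\{i\}}$. For $n\geq3$, such steps connect all nontrivial coalitions, so the $\alpha_S$ have a common value $\alpha$. By (\ref{EQ_SS}), $\phi=\alpha\Sh+b$ for a constant vector $b$. At the dictator games, \mE and \mNP give $(1-\alpha)e_i=b$ for every $i$. Hence $\alpha=1$ and $b=0$.
\end{proof}

\head{Lemma C2}
Every regular domain has properties (P1) and (P2). So does $\W_{1/3}^\circ\cup\W_{2/3}^\circ$.
\begin{proof}
First let the domain be regular. For (P1), the subspace $\{x\mid\ell_S(x)=0,\ x_i=x_j\}$ contains a positive vector, namely the one with weights $q/|S|$ on $S$ and $(1-q)/(n-|S|)$ elsewhere. Choose a positive $x$ in this subspace at which only those surplus forms vanish that vanish on the whole subspace. They lie in the span of $\ell_S$ and $x_i-x_j$, so $r(x)\leq2$. By Lemma A2(i), the domain contains $v_x$ and $v_x-S$. Exchanging $i$ and $j$ fixes both $x$ and $S$, and hence both games.

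For (P2), apply Lemma A1(i), whose proof needs only two players, to $N\setminus\{i\}$. It yields positive weights on $N\setminus\{i\}$ at which the only tied subsets are $S$ and, if $q=1/2$, its complement in $N\setminus\{i\}$. Set $x_i=0$. Then $Z(x)$ consists of $S$, $S\cup\{i\}$, and, if $q=1/2$, their complements. Thus $r(x)=2$. Slightly lowering the weight of a member of $S$ gives the tie-free game $v_x-S-(S\cup\{i\})$. Player $i$ has weight zero in both games and is therefore null.

For $\W_{1/3}^\circ\cup\W_{2/3}^\circ$, use these constructions with $q=1/3$. By Lemma A2(ii), they give tie-free games when $x$ has type (a). This is so in (P2). It is also so in (P1) when $i,j\in S$. Indeed, if $x$ had type (c), the form $x_i-x_j$ would lie in the span of the tied forms, all of which have equal coefficients on $i$ and $j$. If $i,j\notin S$, take the games $v$ and $v'=v-(N\setminus S)$ constructed for $N\setminus S$. Then $d_{v'}$ and $d_v=d_{v'}-S$ lie in $\W_{2/3}^\circ$ and satisfy (P1).
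\end{proof}

Lemma B4, applied to each coordinate of an index, and Lemmas C1 and C2 together show that
\begin{equation}\label{EQ_REG}
\text{\mE, \mET, \mNP, and \mTz characterize $\Sh$ on every regular domain.}
\end{equation}

\head{Proposition \ref{P_MAIN}}
\mE, \mET, \mNP, and either \mT or \mTz characterize $\Sh$ on $\W_q$ and on $\W_q^>$.
\begin{proof}
For $\W_q$, use (\ref{EQ_REG}). If $\phi$ satisfies the axioms on $\W_q^>$, then $v\mapsto\phi(d_v)$ satisfies them on $\W_{1-q}$. Hence $\phi(d_v)=\Sh(v)=\Sh(d_v)$ for all $v\in\W_{1-q}$.
\end{proof}

\head{Proposition \ref{P_SD}}
\mE, \mET, \mNP, \mSD, and \mTs characterize $\Sh$ on $\W_q\cup d(\W_q)$.
\begin{proof}
We check \mTz on $\W_q$ using Lemma A2(iii). If $q\leq1/2$, the nondictatorial games of $\W_q$ have no veto player, so \mTs applies to them. If $q>1/2$, they have no winning singleton, so their duals have no veto player. As in Lemma B2 of Abe (2026), \mTs gives the transfer equation for the four duals, and \mSD turns it into the equation for the original games. Proposition \ref{P_MAIN} now gives $\phi=\Sh$ on $\W_q$, and \mSD extends this to $d(\W_q)$.
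\end{proof}

\head{Proposition \ref{P_SOL}}
The solutions of \mT on $\W_q^\circ$ are the functions listed in (i)--(iii).
\begin{proof}
Part (i) follows from Lemma B4. For (iii), every game in $\W_{1/2}^\circ$ is self-dual and so has exactly $2^{n-1}$ winning coalitions. Thus $v,w,v\vee w\in\W_{1/2}^\circ$ forces $v=w$, and \mT imposes nothing. In (ii), duality reduces the case $q=2/3$ to $q=1/3$, which we now assume.

\textit{Sufficiency.} Let $S\cap T=\emptyset$ and $U=N\setminus(S\cup T)$. At a vector without ties, the three surpluses are nonzero and sum to zero. So $\pi(v)=(v(S),v(T),v(U))$ has one or two entries equal to one for every $v\in\W_{1/3}^\circ$. Suppose that $v,w,v\vee w,v\wedge w$ lie in this domain. If $\pi(v)$ and $\pi(w)$ were incomparable, $\pi(v\vee w)$ would have at least two more ones than $\pi(v\wedge w)$, which is impossible. Hence $\pi(v\vee w)$ and $\pi(v\wedge w)$ are $\pi(v)$ and $\pi(w)$ in some order. Every function of $\pi(v)$, in particular $v(S)v(T)$, therefore satisfies \mT.

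\textit{Necessity.} Let $f$ satisfy \mT. Its jumps are defined by Lemma A2(ii), and by Lemma B2 they are constant near positive points of type (a). Let $P=\{S,T,U\}$ be a partition of $N$ into nonempty blocks, and put $X_P=X_S\cap X_T$. Near a point $p\in X_P$ of rank two, the vectors of rank at most one give six games, distinguished by $\pi$. Write $f_{abc}$ for the value of $f$ at the game with $\pi=(a,b,c)$. Near $p$, each of $J_S,J_T,J_U$ takes one value on either side of $X_P$. Define the \textit{defects} as the differences of these values:
\begin{align*}
\delta_S(p)&=(f_{110}-f_{010})-(f_{101}-f_{001}),\\
\delta_T(p)&=(f_{011}-f_{001})-(f_{110}-f_{100}),\\
\delta_U(p)&=(f_{101}-f_{100})-(f_{011}-f_{010}).
\end{align*}
They sum to zero.

We claim that the defects are constant on $X_P$. They are constant near points of rank two, so by Lemma A3 it suffices to consider a point $p\in X_P$ of rank three. Suppose that a block of $P$, say $S$, belongs to a second partition $\{S,T',U'\}\subseteq Z(p)$. By Lemma A1, the forms $\ell_S,\ell_T,\ell_{T'}$ are independent, so they span all tied forms. Each has constant coefficients on $S$. Hence every $R\in Z(p)$ contains $S$ or is disjoint from $S$. Since $p$ is positive and $p(R)=p(S)$, the first alternative means $R=S$. So every three-block partition contained in $Z(p)$ has $S$ as a block, and only $P$ has $T$ or $U$ as a block.

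In all cases we may thus relabel the blocks cyclically so that $T$ and $U$ belong to no partition in $Z(p)$ other than $P$. Let $B$ be a small open ball around $p$. By (\ref{EQ_NEAR}), the two convex sets
\[
B\cap X_T\cap\{\ell_S>0\}\qquad\text{and}\qquad B\cap X_T\cap\{\ell_S<0\}
\]
contain no point of type (c). By Lemma A3, $J_T$ is constant on each. The defect $\delta_T$ is the difference of these two constants, so it is constant near $p$. The same holds for $\delta_U$, and hence for $\delta_S$. This proves the claim.

The products $v(S)v(T)$ and $v(T)v(U)$ have defects $(1,-1,0)$ and $(0,1,-1)$ on $X_P$. For any other partition their defects vanish, because at most one factor varies near a point of rank two. For every $P$, subtract $\delta_Sv(S)v(T)-\delta_Uv(T)v(U)$ from $f$. The remainder satisfies \mT and has all defects zero, so its jumps are constant near every point of rank two. It is linear by Lemma B1.
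\end{proof}

\head{Proposition \ref{P_FREE}}
On $\W_q^\circ$, the characterization fails exactly when $q\in\{1/3,2/3\}$, or $q=1/2$ and $n\geq4$.
\begin{proof}
If $q$ is not exceptional, use (\ref{EQ_REG}).

Let $q=1/3$. Fix an order and the coin tosses, let $A_t$ and $B_t$ be the camps after $t$ arrivals, and put $F_t(v)=\max\{v(A_t),v(B_t)\}$. Then $0=F_0\leq\dots\leq F_n=1$, since one of the final camps has at least half of the weight. The value $\TC_i(v)$ is the expectation of $F_t(v)-F_{t-1}(v)$, where $t$ is the position of $i$. This gives \mE and \mNP, and the symmetry of the random choices gives anonymity and \mET. As $A_t\cap B_t=\emptyset$, the function $F_t(v)=v(A_t)+v(B_t)-v(A_t)v(B_t)$ satisfies \mT by Proposition \ref{P_SOL}. So does $\TC$.

The weights $(2,1,1,0,\dots,0)$ have no ties and give $d_{\tilde v}$, whose minimal winning coalitions are $\{1\}$ and $\{2,3\}$. Player 1 is the pivot unless players 2 and 3 both arrive earlier and join the same camp. This event has probability $\frac13\cdot\frac12$, so $\TC_1=5/6\neq2/3=\Sh_1$. For $q=2/3$, use $v\mapsto\TC(d_v)$.

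Let $q=1/2$, so that \mT is vacuous. If $n\geq4$, the weights $(2,1,1,1,0,\dots,0)$ have no ties and give $\Sh_1=1/2$. Equal division among the non-null players satisfies all the axioms and gives $1/4$. If $n=3$, the only self-dual games are the dictator games and the symmetric majority game, on which \mE, \mET, and \mNP determine the index.
\end{proof}

\head{Proposition \ref{P_DUAL}}
For $n\geq4$, the characterization holds on $\W_q^\circ\cup d(\W_q^\circ)$ if and only if $q\neq1/2$.
\begin{proof}
By Proposition \ref{P_FREE}, only $D=\W_{1/3}^\circ\cup\W_{2/3}^\circ$ remains. Let $f:D\to\R$ satisfy \mT, and let $S$ be nontrivial. Write $X_S,J_S$ for the wall and jump at quota $1/3$, and $X_S',J_S'$ for those at quota $2/3$. Doubling the weights in $S$ and halving the others defines a bijection $p\mapsto p'$ from $X_S$ to $X'_S$.

Take $x\in X_S$ near $p$ and $y\in X'_S$ near $p'$, each of rank one at its own quota. Let $v\in\W^\circ_{1/3}$ and $w\in\W^\circ_{2/3}$ be their games. We have $x_k<y_k$ on $S$ and $x_k>y_k$ outside $S$. If $R$ wins in $w$, then $y(R)\geq y(S)$, and so
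\[
x(R\setminus S)\geq y(R\setminus S)\geq y(S\setminus R)\geq x(S\setminus R).
\]
Thus $x(R)\geq x(S)$, and $R$ wins in $v$. Hence $w\leq v$, which gives
\[
w\vee(v-S)=v,\qquad w\wedge(v-S)=w-S.
\]
All four games lie in $D$, so \mT yields $J_S(x)=J'_S(y)$. Since $x$ and $y$ were chosen independently, $J_S$ is constant near $p$ and $J'_S$ is constant near $p'$, with the same value.

By Lemma B1, $f$ is linear on each of the two classes, with the same coefficients for all nontrivial coalitions. The coefficients $c_N$ also agree, because both classes contain the dictator games. So $f$ is linear on $D$, and Lemmas C1 and C2 finish the proof.
\end{proof}

\head{Proposition \ref{P_HOUSE}}
For $n\geq4$ and large $H$, the characterization fails on $\W_q^H$ if and only if $q$ is exceptional and $qH\notin\Z$.
\begin{proof}
Partition $K$ into finitely many \textit{cells} according to the signs ($+$, $0$, or $-$) of all surpluses and all coordinates. The game $v_x$ is constant on each cell. A cell $C$ is a relatively open cone in the subspace $V_C$ defined by the surpluses and coordinates that vanish on it.

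We first show that the following holds for all sufficiently large $H$.
\begin{itemize}
\item[($*$)] If $V_C$ is a rational subspace containing an integer vector $z$ with $z(N)=H$, then $C$ contains such a vector.
\end{itemize}
Fix $c\in C$ with $c(N)=1$. The subspace $V_C^0=\{y\in V_C\mid y(N)=0\}$ is rational, so each of its points is within some fixed distance $\rho$ of an integer point of $V_C^0$. Let $u$ be such an integer point for $Hc-z$. Then $(z+u)/H$ lies in $V_C$ within distance $\rho/H$ of $c$. Hence $z+u\in C$ once $H$ exceeds a bound depending only on $C$. There are finitely many cells, so ($*$) follows.

Suppose that $qH\notin\Z$. No distribution of $H$ seats has a tie, so $\W_q^H\subseteq\W_q^\circ$. Every tie-free game comes from a cell with $V_C=\R^n$, so ($*$) gives equality. Proposition \ref{P_FREE} now applies.

Suppose that $qH\in\Z$. Then $q$ and all $V_C$ are rational. Let $\Omega$ be the union of the cells $C$ for which $V_C$ contains an integer vector of total $H$. By ($*$), $\W_q^H=\{v_x\mid x\in\Omega\}$. The set $\Omega$ is relatively open in $K$, because passing to a nearby point can only enlarge $V_C$.

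It remains to show that $\Omega$ contains every $x$ with $r(x)\leq2$. Choose at most two tied coalitions whose forms span all tied forms. Consider the equations $z(N)=H$ and $z(S)=qH$ for the chosen coalitions $S$, where $z$ is supported on the support of $x$. Their solutions lie in the subspace of the cell of $x$, and $Hx/x(N)$ is a real solution.

The coefficient matrix has entries $0$ and $1$ and at most three rows, the first consisting of ones. Its minors of order at most two are $0$ or $\pm1$. A minor of order three is twice the signed area of a triangle on vertices of the unit square, so it too is $0$ or $\pm1$. Cramer's rule applied to a largest nonsingular submatrix now gives an integer solution, so $x\in\Omega$. Thus $\W_q^H$ is regular, and (\ref{EQ_REG}) applies.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
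\item Abe, T. (2026). Self-duality and transfer in voting games. arXiv:2606.01018.
\item Anthony, M. (2026). Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477.
\item Armijos-Toro, L. M., Alonso-Meijide, J. M., and Mosquera, M. A. (2024). Mergeable weighted majority games and characterizations of some power indices. arXiv:2402.06298.
\item Dubey, P. (1975). On the uniqueness of the Shapley value. \textit{International Journal of Game Theory} 4, 131--139.
\item Dubey, P., Einy, E., and Haimanko, O. (2005). Compound voting and the Banzhaf index. \textit{Games and Economic Behavior} 51, 20--30.
\item Dubey, P., and Shapley, L. S. (1979). Mathematical properties of the Banzhaf power index. \textit{Mathematics of Operations Research} 4, 99--131.
\item Einy, E. (1987). Semivalues of simple games. \textit{Mathematics of Operations Research} 12, 185--192.
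\item Einy, E., and Haimanko, O. (2011). Characterization of the Shapley-Shubik power index without the efficiency axiom. \textit{Games and Economic Behavior} 73, 615--621.
\item Felsenthal, D. S., and Machover, M. (1996). Alternative forms of the Shapley value and the Shapley-Shubik index. \textit{Public Choice} 87, 315--318.
\item Haimanko, O. (2025). On subgame consistency of the Shapley-Shubik power index. Discussion Paper 25-02, Monaster Center for Economic Research, Ben-Gurion University.
\item Laruelle, A., and Valenciano, F. (2001). Shapley-Shubik and Banzhaf indices revisited. \textit{Mathematics of Operations Research} 26, 89--104.
\item Liu, Z., Norledge, W., and Ocneanu, A. (2019). The adjoint braid arrangement as a combinatorial Lie algebra via the Steinmann relations. arXiv preprint.
\item Malawski, M. (2002). Equity properties of the Shapley value as a power index. \textit{Control and Cybernetics} 31(1).
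\item Shapley, L. S., and Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. \textit{American Political Science Review} 48, 787--792.
\item Varchenko, A. N., and Gelfand, I. M. (1987). Heaviside functions of a configuration of hyperplanes. \textit{Functional Analysis and Its Applications} 21, 255--270.
\end{list}

\end{document}
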